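# Differentially Private Monotone Games: The Logarithmic Cost of Unequal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how accurately the players of a network game can privatize their payoffs when each acts alone and the perturbed game must remain monotone in Rosen's weighted sense. For equal weights, Chen and Shi obtain an error proportional to the radius $a$ of the truncated Laplace noise. We show that this rate cannot be extended to general weights. We treat linear-quadratic games with bounded coefficients on directed networks of degree at most $d$, for fixed $d\ge6$, under almost sure guarantees. As $a\to0$, the optimal worst-case error is of order $1/\ln(1/a)$ if all players apply one symmetric rule to their own coefficients. It is of order $1/\ln^2(1/a)$ if the network and the weights are public. The error is either the uniform distortion of the marginal payoffs or, for mechanisms with linear-quadratic outputs, the displacement of the Nash equilibrium of well-conditioned games. A tapered Laplace algorithm attains both rates.

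## I. Introduction

Players who seek a Nash equilibrium (NE) over a network reveal their preferences through their messages. One remedy is to add noise to every message [1]. Chen and Shi [2] proposed instead that each player perturb her payoff once, by herself, and then play the perturbed game. Everything computed afterwards inherits differential privacy [3]. Their LLQFP mechanism adds truncated Laplace noise to the payoff coefficients, together with enough damping to keep the game monotone. The perturbed NE is then unique, and its error is at most proportional to the noise radius.

The uniqueness argument of [2] invokes Rosen's theorem [4], in which monotonicity may hold with any positive weights on the players. The guarantees of [2], however, assume equal weights. The weights matter because they make the condition independent of the units in which each player measures her payoff. They also admit natural games, such as every linear-quadratic (LQ) game on an acyclic network.

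**Problem of Interest.** We determine how far payoff perturbation extends to Rosen's class. A coefficient far below the noise level can be essential for weighted monotonicity, and its owner cannot tell whether it is.

Functional perturbation was developed for distributed optimization in [5]. There, convexity is a property of a single agent's function and can be restored by that agent. Monotonicity is a joint property of all payoffs. Lower bounds for private equilibrium computation appear in [6], [7], and the cost of privacy in dynamic LQ games is computed in [8]. These works do not ask for a private game of a prescribed class. In matrix analysis, [9] shows that thresholding can destroy positive definiteness, but it involves neither weights nor privacy. We know of no earlier upper or lower bound for the present problem.

**Contributions.** Let $a$ be the noise radius in (2) below. We consider LQ games with bounded coefficients on directed networks of degree at most $d$, and we require accuracy and monotonicity almost surely.

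- We give a local algorithm with error $O(d/\ln(1/a))$ for small $a$. It preserves every weight vector that certifies the original game, without knowing any of them. With public weights, its error is $O(d/\ln^2(1/a))$.
- We construct a ring on which every local mechanism has error $\Omega(1/\ln^2(1/a))$, even with public weights. If players may inspect all payoffs within distance $R$, a longer ring still forces distortion $\Omega((R+\ln(1/a))^{-2})$.
- We construct a game of degree six that forces error $\Omega(1/\ln(1/a))$ on every mechanism that, like LLQFP, applies one symmetric rule at all players.

The lower bounds on distortion allow arbitrary smooth perturbed payoffs on the same network. The lower bounds on NE error concern LQ perturbed payoffs.

**Organization.** Section II sets up the problem. Section III presents the algorithm, and Section IV proves its guarantees. Section V contains the matching lower bounds. Section VI gives two numerical examples, and Section VII concludes.

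## II. Problem Formulation

### A. Network Games

There are $n$ players with actions $x_i\in[-1,1]$. Player $i$ has a set $\mathrm N_i\not\ni i$ of neighbors. The network has *degree at most $d$* if $|\mathrm N_i|\le d$ for all $i$ and each player lies in at most $d$ of these sets. The original payoffs are always

$$f_i(\mathbf x)=-\tfrac12x_i^2+b_ix_i+\sum_{j\in \mathrm N_i}g_{ij}x_ix_j,\qquad |g_{ij}|\le2,\quad b_i\ge0 .$$

Let $\mathbf G=(g_{ij})$, with zeros off the links, and let $\mathbf g_i$ be its $i$th row. The marginal payoff is $\phi_i=\partial f_i/\partial x_i$. Vector norms are Euclidean.

**Definition 1 (Monotone games [4]).** Given weights $c_i>0$, a game is *$\mathbf c$-monotone* if

$$\sum_i c_i\big(\phi_i(\mathbf x)-\phi_i(\mathbf x')\big)(x_i-x_i')<0\qquad\text{for all }\mathbf x\ne\mathbf x'.\tag{1}$$

It is *monotone* if this holds for some $\mathbf c$. It is *$l$-strongly monotone* if the sum with all $c_i=1$ is at most $-l\|\mathbf x-\mathbf x'\|^2$.

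A monotone game has a unique NE [4]. For LQ games, (1) says that $\mathbf z^\top\mathbf C(\mathbf I-\mathbf G)\mathbf z>0$ for $\mathbf z\neq0$, where $\mathbf C=\operatorname{diag}(\mathbf c)$.

### B. Problem Definition

Two games on the same network are *adjacent* if they differ only in one player's coefficients, each by at most $\mu$. Fix $\epsilon,\mu>0$ and $0<\delta<1/2$.

**Definition 2 (Differential privacy).** A random map $\mathbf f\mapsto\hat{\mathbf f}$ is *private* if $\mathbb P(\hat{\mathbf f}\in\mathscr M)\le e^\epsilon\,\mathbb P(\hat{\mathbf f}'\in\mathscr M)+\delta$ for all adjacent $\mathbf f,\mathbf f'$ and all measurable $\mathscr M$.

The privacy parameters enter our bounds only through

$$a=\frac\mu\epsilon\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big)>\mu,\qquad \Lambda=\ln\frac1a .\tag{2}$$

By [10, Theorem 1], adding noise with density proportional to $e^{-\epsilon|\omega|/\mu}$ on $[-a,a]$ makes a scalar of sensitivity $\mu$ $(\epsilon,\delta)$-differentially private.

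### C. Local Perturbation

A mechanism is *local* if the players draw their outputs independently and the law of $\hat f_i$ depends on the payoffs only through $f_i$. The output may be any $C^2$ function of $x_i$ and $(x_j)_{j\in\mathrm N_i}$. We distinguish two levels of side information.

**Definition 3 (Anonymous and informed mechanisms).**

- An *anonymous* mechanism is one local rule, used by all players in all networks of degree at most $d$. It sees only $b_i$ and $(g_{ij})_{j\in\mathrm N_i}$, and it commutes in law with permutations of the neighbors. It is *monotonicity-preserving* if it maps every monotone game almost surely to a monotone game.
- An *informed* mechanism is a local mechanism designed for a given network and given weights $\mathbf c$, with a separate rule for each player. It is *monotonicity-preserving* if it maps every $\mathbf c$-monotone game almost surely to a monotone game.

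In both cases the weights of the perturbed game may be random and different from the original ones.

**Definition 4 (Accuracy).** A mechanism has *distortion* at most $\gamma$ if, for every input, almost surely $|\hat\phi_i(\mathbf x)-\phi_i(\mathbf x)|\le\gamma$ for all $i$ and $\mathbf x$.

It has *LQ outputs* if each $\hat\phi_i$ is affine and strictly decreasing in $x_i$. Such a mechanism has *NE error* at most $\gamma$ if, for every $\frac1{10}$-strongly monotone input with NE $\mathbf x^*$, almost surely every perturbed NE satisfies $\|\hat{\mathbf x}^*-\mathbf x^*\|\le\gamma\sqrt n$.

Thus NE error is measured only on well-conditioned games of the kind treated in [2].

## III. The Proposed Algorithm

### A. Tapered Laplace Algorithm

In Sections III and IV we assume $a\le(e(d+1))^{-2}$ and put

$$L=\tfrac12\ln\frac1{(d+1)a}\ \ge\ \max\{1,\Lambda/4\}.$$

Let $\psi_1(s)=L^{-1/2}$ and $\psi_2(s)=\sqrt{2/L}\,\sin(\pi s/L)$ on $[0,L]$, both extended by zero. Define

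$$k_r(t)=\int\psi_r(s)\psi_r(s+t)\,ds,\qquad r=1,2 .$$

These functions are even, take values in $[0,1]$, equal $1$ at $0$, and vanish for $|t|\ge L$. Moreover,

$$k_1(t)=\Big(1-\frac{|t|}L\Big)_+,\qquad 1-k_2(t)=\tfrac12\|\psi_2(\cdot+t)-\psi_2\|_{L^2}^2\le\tfrac{t^2}2\|\psi_2'\|_{L^2}^2\le\frac{5t^2}{L^2}.$$

**Algorithm 1 (Tapered Laplace perturbation).** Each player $i$ performs three steps.

1. She adds independent truncated Laplace noise, calibrated to $(\frac\epsilon{d+1},\frac\delta{d+1})$, to $b_i$ and to each $g_{ij}$ with $j\in\mathrm N_i$. This gives $\tilde b_i$ and $\tilde g_{ij}$.
2. She tapers the interaction coefficients.
   - *Anonymous version:* Set $k=k_1$, $\theta=12/L$ and $g'_{ij}=\Psi(\tilde g_{ij})$, where $\Psi(g)=g\,k_1(\ln|g|)$ and $\Psi(0)=0$.
   - *Informed version:* Set $k=k_2$, $\theta=12/L^2$ and $t_{ij}=\frac12\ln(c_i/c_j)$. If $t_{ij}>0$ and $|\tilde g_{ij}|\le4e^{-t_{ij}}+e^{-2L}$, set $g'_{ij}=k_2(t_{ij})\tilde g_{ij}$. Otherwise set $g'_{ij}=\tilde g_{ij}$.
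3. She outputs
$$\hat f_i(\mathbf x)=-\tfrac{1+d\theta}2x_i^2+\tilde b_ix_i+\sum_{j\in\mathrm N_i}g'_{ij}x_ix_j .$$

Since $(d+1)(e^{\epsilon/(d+1)}-1)\le e^\epsilon-1$, every noise value has modulus at most $(d+1)a=e^{-2L}$.

Multiplying a matrix entrywise by a positive definite kernel is a classical use of the Schur product theorem, familiar from covariance tapering [11]. Here the kernel is evaluated at differences of log-weights. The anonymous version uses $-\ln|\tilde g_{ij}|$ in place of the unknown difference.

### B. Positivity Guarantee

The next lemma shows that, after scaling by the weights, the output is close to an exact taper.

**Lemma 1.** On every link, $|g'_{ij}-g_{ij}|\le\theta$. Suppose also that the game is $\mathbf c$-monotone, where $\mathbf c$ is the given vector in the informed version. Then, with $t_{ij}=\frac12\ln(c_i/c_j)$,

$$e^{t_{ij}}\,|g'_{ij}-k(t_{ij})g_{ij}|\le\theta .\tag{3}$$

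*Proof.* We drop the subscripts. We use $2e^{-2L}\le e^{-L}$, and $se^{-s}\le0.37$ and $s^2e^{-s}\le0.55$ for $s\ge0$.

In the anonymous version, $|\tilde g|\le3$ gives

$$|g'-g|\le e^{-2L}+|\tilde g|\,\big|\ln|\tilde g|\big|/L\le4/L .$$

In the informed version,

$$|g'-g|\le2e^{-2L}+\sup_{t>0}20t^2e^{-t}/L^2\le12/L^2 .$$

For (3), let $\mathbf A=\mathbf C^{1/2}\mathbf G\mathbf C^{-1/2}$, so that $A_{ij}=e^{t_{ij}}g_{ij}$. The form $\mathbf w^\top(\mathbf I-\mathbf A)\mathbf w$ is positive definite. Taking $\mathbf w=\mathbf e_i\pm\mathbf e_j$ gives $|A_{ij}+A_{ji}|<2$. One of these two entries has modulus at most $2$, because $t_{ji}=-t_{ij}$. Hence $|A_{ij}|\le4$.

Consider the anonymous version. The function $\Psi$ is $2$-Lipschitz and vanishes on $[-e^{-L},e^{-L}]$. If $|g|\le e^{-L}/2$, then $\Psi(\tilde g)=\Psi(g)=0$. Otherwise $e^t\le4/|g|\le8e^L$. In both cases,

$$e^t|\Psi(\tilde g)-\Psi(g)|\le16e^{-L}\le6/L .$$

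For $g\neq0$ we have $-\ln|g|=t-\ln|A_{ij}|$. As $k_1$ is even and $1/L$-Lipschitz,

$$e^t|\Psi(g)-k_1(t)g|\le|A_{ij}|\,\big|\ln|A_{ij}|\big|/L\le6/L .$$

The left side vanishes for $g=0$. Adding the two estimates gives (3).

Consider the informed version. If $t>0$, the test in Step 2 is passed because $|g|\le4e^{-t}$. The left side of (3) is then at most $k_2(t)e^{t-2L}\le e^{-L}\le\theta$. If $t\le0$, it is at most $e^{-2L}+10t^2e^t/L^2\le\theta$. $\square$

## IV. Monotone Games

### A. Monotonicity Preservation

**Theorem 1.** Let $a\le(e(d+1))^{-2}$. Both versions of Algorithm 1 are private. If the original game is $\mathbf c$-monotone, then so is every realization of the perturbed game, which therefore has a unique NE. The anonymous version achieves this for all $\mathbf c$ at once, and the informed version for the given $\mathbf c$.

*Proof.* Adjacent games differ in at most $d+1$ coefficients. Step 1 is private by [10, Theorem 1] and basic composition [3]. Steps 2 and 3 are post-processing.

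Let $\mathbf A$ be as in Lemma 1 and $\mathbf K=(k(t_{ij}))$. By (3),

$$\mathbf C^{1/2}\mathbf G'\mathbf C^{-1/2}=\mathbf K\circ\mathbf A+\mathbf E,$$

where $\circ$ is the entrywise product and all absolute row and column sums of $\mathbf E$ are at most $d\theta$. Thus $\|\mathbf E\|\le d\theta$.

Let $\psi$ be the function that defines $k$. For $\mathbf w\ne0$, put $(\mathbf w_s)_i=\psi(s+\frac12\ln c_i)\,w_i$. Then $\int\|\mathbf w_s\|^2ds=\|\mathbf w\|^2$, and

$$\mathbf w^\top\big((1+d\theta)\mathbf I-\mathbf K\circ\mathbf A-\mathbf E\big)\mathbf w\ \ge\ \mathbf w^\top(\mathbf I-\mathbf K\circ\mathbf A)\mathbf w=\int\mathbf w_s^\top(\mathbf I-\mathbf A)\mathbf w_s\,ds>0 .$$

This is $\mathbf c$-monotonicity of the perturbed game. $\square$

### B. Accuracy of the Nash Equilibrium

**Theorem 2.** Let $a\le(e(d+1))^{-2}$. Algorithm 1 has distortion at most $(2d+1)\theta$. For an $l$-strongly monotone input, every perturbed NE satisfies $\|\hat{\mathbf x}^*-\mathbf x^*\|\le(2d+1)\theta\sqrt n/l$.

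*Proof.* The damping and the interaction terms each change $\phi_i$ by at most $d\theta$, and $|\tilde b_i-b_i|\le\theta$. Put $\mathbf u=\hat{\mathbf x}^*-\mathbf x^*$. The equilibrium conditions give $\boldsymbol\phi(\mathbf x^*)^\top\mathbf u\le0\le\hat{\boldsymbol\phi}(\hat{\mathbf x}^*)^\top\mathbf u$. Hence

$$l\|\mathbf u\|^2\le\big(\boldsymbol\phi(\mathbf x^*)-\boldsymbol\phi(\hat{\mathbf x}^*)\big)^\top\mathbf u\le\big(\hat{\boldsymbol\phi}(\hat{\mathbf x}^*)-\boldsymbol\phi(\hat{\mathbf x}^*)\big)^\top\mathbf u\le(2d+1)\theta\sqrt n\,\|\mathbf u\|.\qquad\square$$

**Remark 1.** Suppose that $\max_ic_i/\min_ic_i\le\chi$ for a known $\chi$. Omitting the taper and taking $\theta=(d+1)a\sqrt\chi$ preserves monotonicity by the same proof. For $\chi=1$ this recovers the linear rate of [2]. The examples below must therefore have widely spread weights, although their coefficients are bounded.

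## V. Lower Bounds

### A. Slopes and Witnesses

Let $J_{ij}$ be the mean of $\partial\hat\phi_i/\partial x_j$ over $[-1,1]^n$. In every case below $J_{ii}<0$. Define the *slopes* $\hat g_{ij}=-J_{ij}/J_{ii}$ for $j\ne i$, and put $\hat g_{ii}=0$. For LQ outputs these are the slopes of the unconstrained best responses. A *witness* is a vector $\mathbf z\neq0$ with

$$z_i\,(\mathbf z-\hat{\mathbf G}\mathbf z)_i\le0\qquad\text{for all }i.$$

**Lemma 2.** A perturbed game with a witness is not monotone.

*Proof.* Suppose it is $\mathbf c$-monotone. By (1), the continuous function $\sum_{i,j}c_iz_iz_j\,\partial\hat\phi_i/\partial x_j$ is nonpositive and not identically zero. Its mean is therefore negative. But the mean equals $\sum_ic_iJ_{ii}z_i(\mathbf z-\hat{\mathbf G}\mathbf z)_i\ge0$. $\square$

Next we show that either notion of accuracy controls the slopes. Put $\Delta_{ij}=|\hat g_{ij}-g_{ij}|$, $\Delta_i=\sum_j\Delta_{ij}$ and $K_d=48d(d+1)^2$.

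**Lemma 3.** Consider an input with $\mathbf b=0$ and $\|\mathbf g_i\|\le9/5$ for all $i$. The following hold almost surely.

(i) If the distortion is at most $\gamma\le1/4$, then $\Delta_{ij}\le4\gamma$.

(ii) If a local mechanism has NE error at most $\gamma\le1/(16d\sqrt n)$, then $\sum_i\Delta_i\le K_d\gamma n$.

(iii) If an anonymous mechanism has NE error at most $\gamma\le1/(16d\sqrt{d+1})$, then $\Delta_i\le K_d\gamma$ for all $i$.

*Proof.* For (i), integration in $x_j$ gives $|J_{ij}-g_{ij}|\le\gamma$ for $j\neq i$, and likewise $|J_{ii}+1|\le\gamma$. So $\Delta_{ij}\le3\gamma/(1-\gamma)\le4\gamma$.

For (ii), each set $S_i=\mathrm N_i\cup\{i\}$ meets at most $d(d+1)$ others. We can thus split the players into at most $(d+1)^2$ classes within which these sets are disjoint.

Fix a class $I$ and define test games $r=0,\dots,d$ on the same network. Players in $I$ keep their payoffs. All coefficients of the other players are zero, except that in game $r\ge1$ the $r$th neighbor $j$ of each $i\in I$, if there is one, has $b_j=1/4$. The nonzero interactions form disjoint stars and $1-\|\mathbf g_i\|/2\ge1/10$. Hence each test game is $\frac1{10}$-strongly monotone. Its NE $\mathbf x^r$ has entries of modulus at most $1/2$, and $\mathbf x^0=0$.

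By locality, we may use the same outputs $(\hat f_i)_{i\in I}$ in the given game and in all test games. Let $\hat{\mathbf x}^r$ be perturbed equilibria, which exist by concavity. They are interior by the bound on $\gamma$. The vector $\boldsymbol\zeta^r=\hat{\mathbf x}^r-\hat{\mathbf x}^0-\mathbf x^r$ has norm at most $2\gamma\sqrt n\le1/(8d)$. Let $s_{ir}$ be the norm of its restriction to $S_i$.

Let $j$ be the $r$th neighbor of $i\in I$. Subtracting the first-order conditions of player $i$ in games $r$ and $0$ gives

$$\tfrac14(\hat g_{ij}-g_{ij})=\zeta_i^r-\hat{\mathbf g}_i\cdot\boldsymbol\zeta^r,\qquad\text{so}\qquad\Delta_{ij}\le4(3+\Delta_i)s_{ir}.$$

Since $\sum_rs_{ir}\le1/8$, we get $\Delta_i\le24\sum_rs_{ir}$. By disjointness and the Cauchy–Schwarz inequality, $\sum_{i\in I}s_{ir}\le2\gamma n$. Therefore $\sum_{i\in I}\Delta_i\le48d\gamma n$, and (ii) follows by summing over the classes.

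For (iii), apply the last bound with $I=\{i\}$ to the star formed by $i$ and her neighbors. By anonymity, her output has the same law there. $\square$

Privacy is used only in the following lemma.

**Lemma 4.** Let $0<w_0\le a/2$. Let the games $\mathbf f_w$, $|w|\le w_0$, differ only in one player's coefficients, each of which is $1$-Lipschitz in $w$. For any real statistic $S$ of the output of a private mechanism, there is $\sigma\in\{\pm1\}$ such that $\sigma S\le0$ with positive probability on input $\mathbf f_{\sigma w_0}$.

*Proof.* Choose $\sigma$ so that this event has probability at least $1/2$ on input $\mathbf f_0$. Let $q=\lceil w_0/\mu\rceil$. If $q=1$, then $q\mu<a$ by (2). Otherwise $q\mu<2w_0\le a$. If the event were null on input $\mathbf f_{\sigma w_0}$, then $q$ applications of Definition 2 would give

$$\frac12\le\delta\,\frac{e^{q\epsilon}-1}{e^\epsilon-1}.$$

This is equivalent to $q\mu\ge a$, a contradiction. $\square$

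### B. Informed Mechanisms

Our first game is an unstable path that is stabilized by one exponentially weak link. It is obtained from a symmetric path by exponential rescaling, as in the Hatano–Nelson model [12].

**Theorem 3.** Let $a<1$, and let $m\ge\max\{4,3\Lambda\}$ be even. There are a network of degree two with $m$ players and weights $\mathbf c$ for which every private, monotonicity-preserving informed mechanism has distortion at least $1/(96m^2)$. If it has LQ outputs, its NE error is at least $1/(12K_2m^2)$.

The distortion bound remains true if the outputs are correlated and the law of $\hat f_i$ may depend on all payoffs within undirected distance $m/2-2$ of $i$.

*Proof.* *Step 1: the games.* Put $\tau=1/(4m)$, $\nu_1=\nu_m=1-\tau$, and $\nu_i=2$ otherwise. The game $\mathbf f^+$ has $\mathbf b=0$ and the links

$$g_{i,i+1}=\frac2{3\nu_i},\quad g_{i+1,i}=\frac3{2\nu_{i+1}}\quad(1\le i<m),\qquad g_{1m}=-w_0,\quad w_0=\frac{4\tau}{\nu_1}\Big(\frac23\Big)^{m-1}.$$

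Here $w_0\le\frac12(2/3)^m\le a/2$, and every row has norm at most $8/5$. With $c_i=\nu_i(2/3)^{2i}$ and $z_i=(3/2)^iX_i$,

$$\mathbf z^\top\mathbf C(\mathbf I-\mathbf G)\mathbf z=\sum_{i<m}(X_{i+1}-X_i)^2-\tau(X_1^2+X_m^2)+4\tau X_1X_m .$$

The sum is at least $4\tau(X_m-X_1)^2$, so the form is at least $\tau(3X_1^2-4X_1X_m+3X_m^2)$. This is positive unless $X_1=X_m=0$. In that case the form equals the sum, which is positive for $\mathbf X\ne0$. Thus $\mathbf f^+$ is $\mathbf c$-monotone.

Let $\mathbf f^-$ arise by reversing the sign of $x_i$ for all $i>m/2$. It is also $\mathbf c$-monotone. It differs from $\mathbf f^+$ only in the signs of $g_{1m}$, $g_{m/2,m/2+1}$ and $g_{m/2+1,m/2}$.

*Step 2: privacy.* Apply Lemma 4 to $\mathbf f^+$ with $g_{1m}=-w$ and $S=-\hat g_{1m}$. The law of $\hat f_1$ does not depend on the payoffs of players $m/2$ and $m/2+1$. So for some $\sigma$, we have $\sigma\hat g_{1m}\ge0$ with positive probability on input $\mathbf f^\sigma$.

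Suppose that one of the claimed bounds fails. Lemma 3 then gives $\sum_{i,j}\Delta_{ij}\le1/(12m)=\tau/3$ almost surely. Sign reversals of actions preserve the existence of a witness. After undoing the reversal, we may therefore assume that $\hat{\mathbf G}$ is this close to the matrix of $\mathbf f^+$ and that $\hat g_{1m}\ge0$.

*Step 3: the witness.* Let $\mathbf H$ be the tridiagonal part of $\hat{\mathbf G}$. Its entries on the path are positive, so it is similar to the symmetric tridiagonal matrix $\mathbf H'$ with

$$H'_{i,i+1}=\sqrt{\hat g_{i,i+1}\hat g_{i+1,i}}\ \ge\ \frac{1-3\Delta_{i,i+1}-3\Delta_{i+1,i}}{\sqrt{\nu_i\nu_{i+1}}}.$$

The inequality holds because every path coefficient is at least $1/3$. For $v_i=\sqrt{\nu_i}$,

$$\mathbf v^\top\mathbf H'\mathbf v\ge2(m-1)-6\sum_{i,j}\Delta_{ij}\ge2(m-1)-2\tau=\|\mathbf v\|^2 .$$

Thus $\mathbf H$ has spectral radius at least one. Its Perron vector $\mathbf z>0$ satisfies $\hat{\mathbf G}\mathbf z\ge\mathbf H\mathbf z\ge\mathbf z$ and is a witness. By Lemma 2, the mechanism is not monotonicity-preserving. $\square$

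**Remark 2.** The obstacle is locality. If the noisy coefficients from Step 1 of Algorithm 1 were broadcast, all players could select the same nearby monotone game. For monotone inputs and fixed $d$, this has distortion $O(a)$. By Theorem 3, players who see only to distance $R$ suffer distortion $\Omega((R+\Lambda)^{-2})$ on some ring. Distortion $O(a)$ on all networks thus requires $R=\Omega(a^{-1/2})$.

### C. Anonymous Mechanisms

Our second game contains a chain that doubles a signal at each level, and a tightly coupled group of *sensors* who observe the chain. The sensors' readings cancel in a telescoping sum. Each sensor has equal coefficients toward her chain neighbors, so an anonymous rule treats them alike. The cancellation is then lost at the first level where the mechanism can lose the sign of these coefficients.

We use the following consequence of [13, Theorem 5.5 and its proof]. For every $j\ge0$ there is a $3$-regular graph on $6\cdot2^j$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$.

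**Theorem 4.** Let $d\ge6$ and $a\le1/8$. Every private, monotonicity-preserving anonymous mechanism has distortion at least $10^{-7}/\Lambda$. If it has LQ outputs, its NE error is at least $10^{-7}/(K_6\Lambda)$.

*Proof.* *Step 1: the game.* Let $m$ be the least integer of the form $3\cdot2^j-1$ with $m\ge\log_2(1/a)$. Then $m\ge5$ and $M:=2(m+1)\le9\Lambda$. Set

$$\rho=1+\frac1m,\qquad\beta=\frac1{40},\qquad h=10^{-3},\qquad\kappa=5\cdot10^{-6},\qquad\eta=\frac\kappa M .$$

For $s=1,2$, there are chain players with actions $y_{t,s}$, $0\le t<m$, and sensors with actions $x_{t,s}$, $0\le t\le m$. Identify the $M$ sensors with the vertices of a graph as above, with adjacency matrix $\mathbf W$. Write $o$ for sensor $(0,1)$, and put $y_{-1,s}=y_{m,s}=0$.

Let $\mathbf b=0$. For $\mathbf z=(\mathbf x,\mathbf y)$, the entries of $\mathbf G\mathbf z$ are

$$\begin{aligned}
\text{chain player }(0,s):&\quad h\,x_o,\\
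\text{chain player }(t,s),\ t\ge1:&\quad-\rho\,(y_{t-1,1}+y_{t-1,2}),\\
\text{sensor }(t,s):&\quad\tfrac{1-\eta}3(\mathbf W\mathbf x)_{t,s}+\beta v_{t,s},
\end{aligned}$$

where

$$v_{t,s}=(-2)^{-t}\,Y_{t,s},\qquad Y_{t,s}=y_{t,s}+y_{t-1,1}+y_{t-1,2}.$$

The links are the nonzero entries of $\mathbf G$. The degree is at most six, and every row has norm at most $9/5$.

*Step 2: the game is monotone.* Give weight $1$ to the sensors and weight $(2\rho)^{-2t}$ to chain level $t$. Put

$$Z_{t,s}=(-2\rho)^{-t}y_{t,s},\qquad\bar Z_t=\tfrac12(Z_{t,1}+Z_{t,2}),\qquad D_{t,s}=Z_{t,s}-\bar Z_{t-1}\quad(0\le t\le m).$$

Then $Q=\mathbf z^\top\mathbf C(\mathbf I-\mathbf G)\mathbf z$ equals

$$Q=\mathbf x^\top\big(\mathbf I-\tfrac{1-\eta}3\mathbf W\big)\mathbf x-\beta\,\mathbf x^\top\mathbf v+\sum_{t,s}Z_{t,s}D_{t,s}-h\,x_o(D_{0,1}+D_{0,2}).$$

Write $\mathbf x=\bar x\mathbf 1+\mathbf x^\perp$ with $\mathbf x^\perp\perp\mathbf 1$. The first term is at least $\kappa\bar x^2+\frac1{20}\|\mathbf x^\perp\|^2$, since $1-2\sqrt2/3>1/20$. The third term satisfies

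$$\sum_{t,s}Z_{t,s}D_{t,s}=\tfrac12\|\mathbf D\|^2+\tfrac12\sum_t\big(Z_{t,1}^2+Z_{t,2}^2-2\bar Z_t^2\big)\ge\tfrac12\|\mathbf D\|^2 .$$

For the second term, note that

$$v_{t,s}=\rho^tZ_{t,s}-\rho^{t-1}\bar Z_{t-1}=\rho^tD_{t,s}+\rho^{t-1}\bar Z_{t-1}/m .$$

The first expression telescopes, so $\mathbf 1^\top\mathbf v=0$. In the second, $\rho^t\le e$. Also $\bar Z_{t-1}=\frac12\sum_{t'<t}\sum_sD_{t',s}$, so $\bar Z_{t-1}^2\le m\|\mathbf D\|^2/2$. Hence $\|\mathbf v\|\le2e\|\mathbf D\|\le6\|\mathbf D\|$.

Combining these estimates with $|x_o|\le|\bar x|+\|\mathbf x^\perp\|$, we obtain

$$\begin{aligned}
Q&\ge\kappa\bar x^2+\tfrac1{20}\|\mathbf x^\perp\|^2+\tfrac12\|\mathbf D\|^2-2h|\bar x|\,\|\mathbf D\|-(6\beta+2h)\|\mathbf x^\perp\|\,\|\mathbf D\|\\
&\ge(\kappa-4h^2)\,\bar x^2+\big(\tfrac1{20}-(6\beta+2h)^2\big)\|\mathbf x^\perp\|^2 .
\end{aligned}$$

Both coefficients are positive, so $Q>0$ if $\mathbf x\ne0$. If $\mathbf x=0$ and $\mathbf y\neq0$, then $Q\ge\frac12\|\mathbf D\|^2>0$.

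Replacing $\mathbf y$ by $-\mathbf y$ gives a second monotone game, in which $\beta$ and $h$ change sign.

*Step 3: privacy and symmetry.* Suppose that one of the claimed bounds fails. Since $\eta\ge5\cdot10^{-7}/\Lambda$, Lemma 3 shows that in both games every slope is almost surely within $\eta$ of the true coefficient.

Let $\bar g_{t,s}$ be the mean of the slopes of sensor $(t,s)$ toward her chain neighbors. Apply Lemma 4 to sensor $(m,1)$, with both chain coefficients equal to $(-1)^mw$, with $w_0=\beta2^{-m}\le a/2$, and with $S=(-1)^m\bar g_{m,1}$. The resulting sign selects one of the two games. After undoing the sign reversal if necessary, we have

$$\mathbb P\big((-1)^m\bar g_{m,1}\le0\big)>0 .$$

Let $T$ be the least level with $\mathbb P((-1)^T\bar g_{T,1}\le0)>0$. Then $1\le T\le m$, because $\beta>\eta$. The variables $\bar g_{t,1}$ and $\bar g_{t,2}$ are independent and have the same law. Hence the event

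$$\mathcal E=\big\{(-1)^t\bar g_{t,s}>0\ \text{ for }t<T,\quad(-1)^T\bar g_{T,s}\le0,\quad s=1,2\big\}$$

has positive probability.

*Step 4: the chain part of the witness.* Set $x_o=1$. For $t<T$, define $y_{t,s}$ recursively by $(\mathbf z-\hat{\mathbf G}\mathbf z)_i=0$ at chain player $i=(t,s)$. For $t\ge T$, set $y_{t,s}=0$. The vector $\mathbf y$ depends only on the chain players' outputs.

We have $y_{0,s}\ge h-\eta>0$, and all slopes within the chain are at most $-\rho+\eta\le-1$. By induction, $(-1)^ty_{t,s}>0$ and $(-1)^tY_{t,s}\ge0$ for $t<T$. Also $(-1)^TY_{T,s}\le0$, and $Y_{t,s}=0$ for $t>T$. On $\mathcal E$, therefore,

$$\bar g_{t,s}\,Y_{t,s}\ge0\qquad\text{for every sensor.}\tag{4}$$

For a sensor $i$, let $r_i=\sum_j\hat g_{ij}y_j$, summed over her chain neighbors. The left side of (4) is the average of $r_i$ over all permutations of her chain slopes. So on $\mathcal E$, each sensor has a permutation for which $r_i\ge0$.

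Now permute each sensor's chain slopes uniformly and independently. This changes neither $\mathcal E$ nor $\mathbf y$. Her true chain coefficients are equal, so by anonymity it does not change the joint law of the slopes. Consequently, with probability at least $6^{-M}\mathbb P(\mathcal E)>0$, all $r_i$ are nonnegative. In addition,

$$r_o\ge(\beta-\eta)(h-\eta)>4\kappa .$$

*Step 5: the sensor part of the witness.* The matrix of slopes between sensors dominates $\mathbf P=\frac{1-4\eta}3\mathbf W$ entrywise. Let $\boldsymbol\xi=(\mathbf I-\mathbf P)^{-1}\mathbf e_o$, which is nonnegative by the Neumann series. The matrix $\mathbf I-\mathbf P$ is positive definite and has eigenvalue $4\eta$ on $\mathbf 1$. Thus $\xi_o\ge1/(4\eta M)=1/(4\kappa)$.

Put $\mathbf x=\boldsymbol\xi/\xi_o\ge0$, so that $x_o=1$ as required. For every sensor $i$,

$$(\mathbf z-\hat{\mathbf G}\mathbf z)_i\le\big((\mathbf I-\mathbf P)\mathbf x\big)_i-r_i\le4\kappa\,\mathbb 1_{\{i=o\}}-r_i\le0 .$$

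For every chain player, $z_i=0$ or $(\mathbf z-\hat{\mathbf G}\mathbf z)_i=0$. So $\mathbf z$ is a witness with positive probability. By Lemma 2, the mechanism is not monotonicity-preserving. $\square$

Combining Theorems 1–4, with the least admissible $m$ in Theorem 3, gives the exact rates.

**Corollary 1.** Let $d\ge6$ and $a\le(e(d+1))^{-2}$. Among private, monotonicity-preserving mechanisms, the optimal distortion is

- $\Theta(1/\ln(1/a))$ for anonymous mechanisms;
- $\Theta(1/\ln^2(1/a))$ for informed mechanisms, in the worst case over weights and networks of degree at most $d$.

The same rates hold for the NE error of mechanisms with LQ outputs. The implied constants depend only on $d$.

**Remark 3.** Disjoint copies of the game in Theorem 4 raise any positive failure probability arbitrarily close to one. With accuracy as in Definition 4, that theorem therefore also covers anonymous mechanisms that preserve monotonicity only with a fixed positive probability on networks of every size.

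**Remark 4.** A witness exists exactly when $\mathbf I-\hat{\mathbf G}$ is not a P-matrix [14, Theorem 3.3.4]. Both lower bounds thus persist if the output need only satisfy the weaker P-matrix condition for uniqueness. We do not claim that the perturbed game has several equilibria for the particular linear terms that the mechanism outputs.

## VI. Numerical Examples

Both examples are evaluated in closed form.

**Example 1 (LLQFP with unequal weights).** Take a directed ring of $31$ players with $g_{i,i-1}=1.5$ for $i\ge2$ and $g_{1,31}=0$. The nonzero interactions are acyclic, so the game is monotone with rapidly decreasing weights. It lies outside the equal-weight assumption of [2].

Run LLQFP with setting (S2) of [2], which has radius $0.015$ and scale $0.0045$. Let $\omega$ be the change in $g_{1,31}$. If $\omega>0$, the product of the slopes around the ring is at least

$$\omega\cdot1.485^{30}/1.045^{31}>3.6\cdot10^4\,\omega .$$

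For $\omega\ge3\cdot10^{-5}$ the product exceeds one, and the Perron vector is a witness. The noise density is below $116$, so monotonicity is lost with probability above $0.49$.

**Example 2 (Size of the bound).** For $a=10^{-6},\,10^{-9},\,10^{-12}$, Theorem 3 applies with $m=42,\,64,\,84$. The distortion is then at least $5.9\cdot10^{-6}$, $2.5\cdot10^{-6}$ and $1.4\cdot10^{-6}$, respectively. Reducing the noise a millionfold lowers the bound by a factor of four. Our constants are not optimized, and the gap between the two rates in Corollary 1 is asymptotic.

## VII. Conclusion

We studied local payoff perturbation for LQ games on bounded-degree directed networks, under the requirement that Rosen's monotonicity be preserved almost surely. The linear accuracy available for equal weights deteriorates to order $1/\ln^2(1/a)$ for informed mechanisms and to order $1/\ln(1/a)$ for anonymous ones. Tapering the noisy coefficients attains both rates. It remains open to find the rate for players who know the network but not the weights, the sharp dependence on the degree, and lower bounds on NE error for perturbed payoffs that are not LQ.
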